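# Boolean CP Decomposition Is Approximation Resistant, Even on Exactly Factorizable Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of the two constant tensors always agrees with at least half of the elements of a binary tensor. We show that, unless NP ⊆ BPP, no polynomial-time algorithm for the Boolean CP decomposition of 3-way tensors can guarantee a larger constant fraction. This holds even if the input has an exact decomposition with $k$ components and the algorithm may use any constant multiple of $k$ components. The hardness needs overlap in all three modes. If the components must partition one mode, as in Boolean tensor clustering, we approximate the optimal similarity within $0.844$ and the optimal error within $2+\varepsilon$, in time polynomial also in $k$. Thus partitioning a single mode provably changes the approximability of the problem, as Metzler and Miettinen expected.

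## 1 Introduction

A ternary relation, such as users who attach tags to items, is naturally stored as a binary 3-way tensor. The Boolean CP decomposition summarizes such data by a few blocks whose union is close to the relation. Several algorithms find these blocks in practice (Miettinen, 2011; Erdős and Miettinen, 2013; Rukat et al., 2018), but they come without worst-case guarantees.

Metzler and Miettinen (2015) made two proposals for obtaining guarantees. The first was to count the elements that a decomposition gets right instead of those it gets wrong. Known hardness results for the error rest on the difficulty of telling no errors from a few, so they leave room for an algorithm that always reconstructs, say, 99% of a factorizable tensor. The second was to forbid overlap in one mode, because they regarded overlap as the main source of hardness. For a constant number of clusters, they obtained good guarantees for the centroids of the resulting clustering problem.

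These proposals raise two questions. Is the change of measure already enough to make the overlapping problem approximable? And does partitioning really help when the number of components is part of the input?

We answer no to the first question and yes to the second. In Section 4 we prove that it is NP-hard, under randomized reductions, to tell a tensor of Boolean rank at most $k$ from one on which every decomposition with $O(k)$ components is wrong on almost half of the elements. Neither side of this gap can be improved. In Section 5 we show that clustering admits the ratio $2\mathrm e/(2\mathrm e+1)-\varepsilon\approx0.844$ for every $k$. The hardness proof starts from the recent 4-to-1 games theorem of Fei et al. (2026) and uses no unproven conjecture on the hardness of approximation.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The number of ones in a binary tensor $\mathcal X$ is $|\mathcal X|$. For $n$-by-$m$-by-$l$ binary tensors $\mathcal X$ and $\mathcal Y$, the *error* is the number of elements where they differ, and the *similarity* is $nml$ minus the error. Fixing the third index gives a *frontal slice*.

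A *rectangle* is a product of two index sets and a *box* is a product of three. Both may be empty. A *Boolean CP decomposition with $k$ components* is the indicator tensor of a union of $k$ boxes. It is written $[\![\mathbf A,\mathbf B,\mathbf C]\!]_B$, where the $j$th columns of the three binary matrices are the incidence vectors of the sides of the $j$th box. The *Boolean rank* of $\mathcal X$ is the least $k$ for which $\mathcal X$ has this form.

We also use tensors $T\colon\Omega_1\times\Omega_2\times\Omega_3\to\{0,1\}$ whose modes are finite probability spaces. We let $\operatorname{opt}_K(T)$ be the largest probability, under the product measure, with which a union of $K$ boxes agrees with $T$. For $K\ge1$ it is at least $1/2$.

We need two standard inequalities. If $\Psi$ is a function of independent variables, and changing the $i$th variable changes $\Psi$ by at most $\gamma_i$, then (McDiarmid, 1989)

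$$\mathbb E\exp\bigl(t(\Psi-\mathbb E\Psi)\bigr)\le\exp\Bigl(t^2\sum\nolimits_i\gamma_i^2/8\Bigr).\tag{1}$$

If $\mathbb E\exp(Z_i)\le1$ for all $i\in[r]$, then Jensen's inequality gives

$$\mathbb E\max\nolimits_i Z_i\le\ln r.\tag{2}$$

In particular, the expected maximum of $r$ variables that satisfy $\mathbb E\exp(tZ)\le\exp(t^2/(8n))$ for all $t$ is at most $\sqrt{\ln r/(2n)}$.

## 3 Problem Definitions

### 3.1 Decomposition and Clustering

In both of the following problems, $k$ is part of the input.

**Problem 1 (BCP$_{\max}$).** For a binary 3-way tensor $\mathcal X$ and an integer $k\ge1$, find a Boolean CP decomposition with $k$ components that is most similar to $\mathcal X$.

**Problem 2 (BCPC$_{\max}$; Metzler and Miettinen, 2015).** Solve Problem 1 subject to every row of $\mathbf C$ containing exactly one 1.

Problem 2 thus asks for $k$ binary centroids of the form $\mathbf a\mathbf b^T$, and represents every frontal slice by one of them.

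### 3.2 Overlap vs. Partition

Our main result is the following.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$ and $\beta\ge1$. There is a randomized polynomial-time algorithm that maps a SAT formula to an $n$-by-$n$-by-$n$ binary tensor $\mathcal X$ and an integer $k\le n^\varepsilon$ with these properties.*

1. *If the formula is satisfiable, then $\mathcal X$ always has Boolean rank at most $k$.*
2. *If it is not, then with probability at least $2/3$, every Boolean CP decomposition with at most $\beta k$ components has similarity at most $(1/2+\varepsilon)n^3$ to $\mathcal X$.*

**Corollary 1.** *Unless NP ⊆ BPP, the best constant approximation ratio for BCP$_{\max}$ in polynomial time is $1/2$. Moreover, for no constants $\varepsilon\in(0,1)$ and $\beta\ge1$ can a polynomial-time algorithm, given $k$ and a tensor $\mathcal X$ of Boolean rank at most $k$, always find $\beta k$ components with error at most $(1-\varepsilon)|\mathcal X|$.*

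*Proof.* The first claim is immediate. For the second, apply Theorem 1 with $\varepsilon/4$. In case 2, the all-one tensor shows that $|\mathcal X|\le(1/2+\varepsilon/4)n^3$. Every error is then at least $(1/2-\varepsilon/4)n^3>(1-\varepsilon)|\mathcal X|$, so the algorithm would distinguish the cases. ∎

Note that $|\mathcal X|$ is the error of the empty decomposition. Clustering behaves very differently.

**Theorem 2.** *Fix $\varepsilon>0$. There is a randomized algorithm for BCPC$_{\max}$ that runs in time polynomial in $n$, $m$, $l$, and $k$. With high probability, its similarity is at least $\frac{2\mathrm e}{2\mathrm e+1}-\varepsilon$ times the optimum and its error is at most $2+\varepsilon$ times the optimum.*

## 4 Hardness of the BCP$_{\max}$

We reduce from graph coloring. Many copies of a graph, called classes, are laid out over the first two modes, in such a way that each can be covered with one rectangle per color. Every frontal slice is essentially a random union of classes.

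The difficulty is to rule out all other decompositions, whose components may overlap heavily and cover zeros. We first show that, without large independent sets, useful rectangles must be spread thinly over many classes (Section 4.3). A small random sample of the components would then predict a slice as well as all of them do. Such a sample carries too little information about a random slice (Section 4.4). The tensor we analyse is exponentially large, and we reduce its size by sampling (Section 4.5).

### 4.1 The Source Problem and the Constants

**Lemma 1.** *For every $\alpha\in(0,1)$ there are a constant $\Delta_0$ and a randomized polynomial-time reduction from SAT to graphs of maximum degree at most $\Delta_0$, such that the following holds. Satisfiable formulas always give 12-colorable graphs. Unsatisfiable formulas give, with probability at least $0.99$, graphs in which no independent set has more than an $\alpha$ fraction of the vertices.*

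Without the degree bound, this follows from Fei et al. (2026, Corollary 1.9). The bound follows by standard arguments, which we give in Appendix A.

Given $\varepsilon$ and $\beta$, let $\delta=\varepsilon/50$ and let $p\le\delta^2$ be a power of two. Let $\lambda$ be the least integer with $(1-p)^\lambda\le1/2$, so that $\lambda\le1/p$. Put

$$\eta=\frac{\delta^2}{3\lambda^2},\qquad\rho=\frac{\eta}{13\beta}.$$

Choose a positive integer $d$ with $\ln(9d/\delta)\le\rho d$, and put

$$\theta=\frac{\rho^d}{d},\qquad\kappa=\frac{d}{\eta\theta},\qquad\omega=\delta\theta\,2^{-d\kappa}.$$

Finally, choose $\alpha$ such that $1/\alpha$ is an integer and $\alpha(2\lambda+1)\le\omega/2$.

Let $\Gamma_0$ be the graph from Lemma 1. Form $\Gamma$ by replacing each vertex with $1/\alpha$ non-adjacent twins and each edge with a complete bipartite graph. Its degrees are at most $\Delta=\Delta_0/\alpha$. We take its vertex set to be $[N]$ and write $i\sim j$ for adjacency. By first replacing $\Gamma_0$ with disjoint copies of itself, we may assume that

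$$N\ge\lambda/\delta\qquad\text{and}\qquad2\lambda\,\mathrm e^{3\lambda\Delta}/\sqrt N\le\omega/2.\tag{3}$$

We call $\Gamma$ a *no-instance* if no independent set of $\Gamma_0$ has more than an $\alpha$ fraction of its vertices.

**Lemma 2.** *If $\Gamma$ is a no-instance, then all $a,b\in[0,1]^N$ satisfy*

$$\sum_ia_ib_i\le\alpha N+\alpha\sum_{(i,j):\,i\sim j}a_ib_j.$$

*Proof.* Let $\Gamma_0$ have $N_0=\alpha N$ vertices. Every vertex set $I$ of $\Gamma_0$ spans at least $|I|-\alpha N_0$ edges, since deleting one end of each edge leaves an independent set. Let $f_v$ be the average of $a_ib_i$ over the twins $i$ of $v$, and put each $v$ in $I$ independently with probability $f_v$. Since $a_ib_j\ge(a_ib_i)(a_jb_j)$,

$$\sum_{i\sim j}a_ib_j\ge\alpha^{-2}\sum_{vv'\in E(\Gamma_0)}f_vf_{v'}\ge\alpha^{-2}\Bigl(\sum_vf_v-\alpha N_0\Bigr)=\alpha^{-1}\Bigl(\sum_ia_ib_i-\alpha N\Bigr).\qquad∎$$

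### 4.2 The Construction

**Symbols.** Let $D=72(\Delta+2)\lceil\ln N\rceil$. We use sets $P_i,Q_i\subseteq[3D]$ for $i\in[N]$, all of size $D$, such that

$$P_i\cap Q_j=\emptyset\ \text{ if }i=j\text{ or }i\sim j,\qquad|P_i\cap Q_j|\ge2\log_2N\ \text{ otherwise.}\tag{4}$$

To find them, put each element of $[D]$ in each $P_i$ independently with probability $1/(\Delta+2)$. Let $Q_j$ consist of the elements of $[D]$ that are in no $P_i$ with $i=j$ or $i\sim j$. For any other $i$, the size of $P_i\cap Q_j$ is binomial with mean at least $D/(3(\Delta+2))\ge24\ln N$. By the Chernoff bound it is below $12\ln N$ with probability at most $N^{-3}$. Hence (4) fails with probability at most $1/N$, and in that case the reduction outputs an all-zero tensor. Otherwise, pad the sets to size $D$, using the second third of $[3D]$ for the $P_i$ and the last third for the $Q_j$.

For $w\in\{0,1\}^{3D}$, let $y_i(w)$ consist of $i$ and the bits of $w$ outside $P_i$. Let $z_j(w)$ consist of $j$ and the bits of $w$ outside $Q_j$. These symbols form sets $Y$ and $Z$, each of size $N2^{2D}$. When $(i,w)$ is uniform, $y_i(w)$ is uniform in $Y$ and $z_i(w)$ is uniform in $Z$. We call the pair $(y_i(w),z_j(w))$

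- a *diagonal pair of $w$* if $i=j$,
- a *conflict pair of $w$* if $i\sim j$, and
- a *free pair* otherwise.

Most elements of $Y\times Z$ are of none of these types. By (4), a diagonal or conflict pair determines $w$. A free pair omits at least $2\log_2N$ bits of $w$, so there are at most $N^2\cdot2^{3D}/N^2=2^{3D}$ free pairs. Hence a uniform element of $Y\times Z$ is diagonal with probability

$$\mu=\frac{N2^{3D}}{|Y|^2}=\frac1{N2^D},$$

is a conflict pair with probability at most $\Delta\mu$, and is free with probability at most $\mu/N$.

**Cells and classes.** Let $S=\lambda/\mu\ge N$. The first two modes are $Y^S$ and $Z^S$, with uniform measures. We call $q=(y,z)\in Y^S\times Z^S$ a *cell*, and the pair $(y^s,z^s)$ its $s$th *layer*. A cell is *free* if one of its layers is free. This has probability at most $\lambda/N\le\delta$.

The *class* $c=(s,w)$ is the set of cells whose $s$th layer is a diagonal pair of $w$. A cell *conflicts with* $c$ if its $s$th layer is a conflict pair of $w$. There are $M=S2^{3D}$ classes, each of probability $\lambda/M$. The number $h(q)$ of classes containing a random cell is binomial with mean $\lambda$. As $D=O(\log N)$, both $S$ and $M$ are polynomial in $N$.

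**The tensor.** The third mode consists of the vectors $u$ that have one bit $u_c$ for every class. The bits are independent and equal 1 with probability $p$. Define

$$T(y,z,u)=1\iff(y,z)\text{ is free or lies in a class }c\text{ with }u_c=1.$$

Set $k=13M$ and $K=\lfloor\beta k\rfloor$, and note that $\rho K\le\eta M$.

**Lemma 3.** *If $\Gamma$ is 12-colorable, then $T$ has Boolean rank at most $k$.*

*Proof.* For each layer $s$ and each free pair, take the box of all elements with that pair in layer $s$. These are at most $M$ boxes, and they cover exactly the elements with a free cell. For each class $c=(s,w)$ and each color, with vertex set $I$, take the box

$$\{y:y^s=y_i(w)\text{ for some }i\in I\}\times\{z:z^s=z_j(w)\text{ for some }j\in I\}\times\{u:u_c=1\}.$$

As $I$ is independent, each of its cells lies in $c$ or is free, so the box contains only ones. The 12 boxes together cover $c$ in every slice with $u_c=1$. ∎

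### 4.3 Rectangles Cannot Follow the Classes

In this subsection and the next, $\Gamma$ is a no-instance. We first show that rectangles that cover their own classes must create many conflicts, and that these conflicts fall on the very cells the rectangles are meant to cover.

**Lemma 4.** *Assign to every class $c$ a rectangle $R_c$ of cells. Let $W(q)$ be the number of classes $c$ with $q\in R_c\cap c$. Let $F(q)$ be the number of classes $c$ such that $q\in R_c$ and $q$ conflicts with $c$. Then $\mathbb E[W2^{-F}]\le\omega$.*

*Proof.* Write $W=\sum_sW_s$ and $F=\sum_sF_s$, where $W_s$ and $F_s$ count the classes of layer $s$. Then $W_s+F_s\le1$. For $J\subseteq[S]$, let $G_J$ indicate that $F_s=0$ for all $s\in J$. We claim that

$$\sum_{s\notin J}\mathbb E[G_JW_s]\le\alpha\lambda+\alpha\sum_{s\notin J}\mathbb E[G_JF_s]+\frac{\lambda\,\mathrm e^{3\lambda\Delta}}{\sqrt S}.\tag{5}$$

Average (5) over a uniformly random $J$. The left side becomes $\frac12\mathbb E[W2^{-F}]$, and the sum on the right becomes $\mathbb E[F2^{-F}]\le\frac12$. The lemma then follows from (3) and the choice of $\alpha$.

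To prove (5), condition on the layers in $J$, and suppose that $r$ of them are conflict pairs. They determine $r$ classes, and $G_J$ depends only on membership in the rectangles of these classes. Partition the remaining choices of $y$ into at most $2^r$ non-empty parts by membership in the first sides of these rectangles. Partition those of $z$ likewise by the second sides. Then $G_J$ is constant on each product $A\times B$ of parts.

Fix such a product. Until the last paragraph of the proof, all probabilities are conditional on the layers in $J$. Put $\pi_A=\Pr[A]$ and $\pi_B=\Pr[B]$. For $s\notin J$, put

$$\varphi_s(\sigma)=\Pr[A\mid y^s=\sigma]-\pi_A,\qquad\psi_s(\sigma)=\Pr[B\mid z^s=\sigma]-\pi_B.$$

The functions $\varphi_s(y^s)$ are projections of $1_A-\pi_A$ onto mutually orthogonal subspaces, so $\sum_s\mathbb E\varphi_s^2\le1/4$. The same holds for the $\psi_s$. By Cauchy–Schwarz,

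$$\sum_{s\notin J}\bigl(\mathbb E|\varphi_s|+\mathbb E|\psi_s|\bigr)\le\sqrt S.\tag{6}$$

Take a class $c=(s,w)$ with $s\notin J$, write $R_c=A_c\times B_c$, and set

$$a_i=\Pr[A\cap A_c\mid y^s=y_i(w)],\qquad b_j=\Pr[B\cap B_c\mid z^s=z_j(w)].$$

Since $y$ and $z$ are independent, $c$ contributes $|Y|^{-2}\sum_ia_ib_i$ to $\mathbb E[1_{A\times B}W_s]$ and $|Y|^{-2}\sum_{i\sim j}a_ib_j$ to $\mathbb E[1_{A\times B}F_s]$.

Let $a_i'=\min(a_i,\pi_A)$ and $b_i'=\min(b_i,\pi_B)$. Then $a_i-a_i'\le|\varphi_s(y_i(w))|$ and $b_i-b_i'\le|\psi_s(z_i(w))|$. Also $a_ib_i\le a_i'b_i'+(a_i-a_i')+(b_i-b_i')$. Applying Lemma 2 to $a'/\pi_A$ and $b'/\pi_B$ gives

$$\sum_ia_ib_i\le\alpha N\pi_A\pi_B+\alpha\sum_{i\sim j}a_ib_j+\sum_i\bigl(|\varphi_s(y_i(w))|+|\psi_s(z_i(w))|\bigr).$$

Multiply by $|Y|^{-2}$ and sum over $w$ and $s\notin J$. Using $N2^{3D}/|Y|^2=\lambda/S$ and (6), we get

$$\sum_{s\notin J}\mathbb E[1_{A\times B}W_s]\le\alpha\lambda\,\pi_A\pi_B+\alpha\sum_{s\notin J}\mathbb E[1_{A\times B}F_s]+\frac\lambda{\sqrt S}.$$

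Now sum over the at most $4^r$ products on which $G_J=1$, and remove the conditioning. As $\mathbb E4^r\le(1+3\Delta\mu)^S\le\mathrm e^{3\lambda\Delta}$, this gives (5). ∎

For a family $\mathcal R$ of rectangles, possibly with repetitions, let $\Lambda(\mathcal R)$ be the set of cells that lie in at most $d$ members of $\mathcal R$.

**Lemma 5.** *For every family $\mathcal R$ there are a subfamily $\mathcal R_0$ of size at most $\eta M$ and a set $\Lambda'\subseteq\Lambda(\mathcal R)$ such that $\Pr[\Lambda(\mathcal R)\setminus\Lambda']\le\delta$ and*

$$\Pr[R\cap\Lambda'\mid c]\le\theta\qquad\text{for all classes }c\text{ and all }R\in\mathcal R\setminus\mathcal R_0.$$

*Proof.* Write $\Lambda=\Lambda(\mathcal R)$, and call $R$ *heavy* for $c$ if $\Pr[R\cap\Lambda\mid c]>\theta$. Each class has at most $d/\theta$ heavy rectangles. Let $\mathcal R_0$ contain the rectangles that are heavy for more than $\kappa$ classes. Then $|\mathcal R_0|\le Md/(\theta\kappa)=\eta M$.

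Call $c$ *bad* if it has a heavy rectangle outside $\mathcal R_0$, and let $R_c$ be one of them. For all other classes let $R_c=\emptyset$. Each member of $\mathcal R$ is chosen at most $\kappa$ times, so $F\le d\kappa$ on $\Lambda$. By Lemma 4,

$$\theta\sum_{c\text{ bad}}\Pr[c]\le\mathbb E[1_\Lambda W]\le2^{d\kappa}\omega=\delta\theta.$$

Let $\Lambda'$ be $\Lambda$ with all bad classes removed. ∎

### 4.4 Bounding the Similarity

Fix any $K$ boxes $R_j\times U_j$, where $R_j$ is a rectangle of cells, and identify subsets of $[K]$ with families of these rectangles. For $\mathcal A\subseteq[K]$, let $O_{\mathcal A}$ indicate the cells that lie in no rectangle of $\mathcal A$. The next lemma shows that, after a little information about $\mathcal A$ is revealed, most of these cells depend on only $d$ rectangles.

**Lemma 6.** *There is a collection of at most $\mathrm e^{\eta M}$ subsets of $[K]$, called containers, such that every $\mathcal A\subseteq[K]$ has a container $\mathcal R\supseteq\mathcal A$ with*

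$$\Pr[O_{\mathcal A}(q)=1\text{ and }q\notin\Lambda(\mathcal R)]\le\delta.$$

*Proof.* The $4^K$ pairs $(\mathcal A,\mathcal R)$ each define an event as in the statement. Since $4^K\mathrm e^{-2K}<1$, some list of $t=\lceil2K/\delta\rceil$ cells meets all of these events that have probability above $\delta$. Fix such a list.

Given $\mathcal A$, start from $\mathcal R=[K]$. While some listed cell has $O_{\mathcal A}(q)=1$ and $q\notin\Lambda(\mathcal R)$, remove from $\mathcal R$ all rectangles that contain it. No member of $\mathcal A$ is ever removed. At the end the event misses the list, so its probability is at most $\delta$.

Each step removes more than $d$ rectangles, and the result is determined by the set of cells used. The number of results is therefore at most

$$\sum_{i\le K/d}\binom ti\le\Bigl(\frac{\mathrm etd}K\Bigr)^{K/d}\le\Bigl(\frac{9d}\delta\Bigr)^{K/d}\le\mathrm e^{\rho K}\le\mathrm e^{\eta M}.\qquad∎$$

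**Lemma 7.** *If $\Gamma$ is a no-instance, then $\operatorname{opt}_K(T)\le1/2+9\delta$.*

*Proof.* Slice $u$ uses the rectangles $\mathcal A(u)=\{j:u\in U_j\}$. Write $O_u=O_{\mathcal A(u)}$, so that the decomposition equals $1-O_u$ on this slice. Let $T_u'(q)$ indicate that $q$ lies in a class with $u_c=1$. It differs from $T$ only on free cells. Define

$$\bar T(q)=\mathbb E_uT_u'(q)=1-(1-p)^{h(q)},\qquad\Phi_u=\bar T-T_u'.$$

By the choice of $\lambda$, we have $\mathbb E|\bar T-\frac12|\le p\,\mathbb E|h-\lambda|+p\le p\sqrt\lambda+p\le2\delta$. The decomposition agrees with $T'$ with probability

$$\mathbb E[T_u'+O_u(1-2T_u')]=\tfrac12+\mathbb E\bigl[(\bar T-\tfrac12)(1-2O_u)\bigr]+2\,\mathbb E[O_u\Phi_u].$$

Hence it agrees with $T$ with probability at most $\frac12+3\delta+2\,\mathbb E[O_u\Phi_u]$. It remains to show that $\mathbb E[O_u\Phi_u]\le3\delta$.

*Few functions cannot predict a random slice.* For a function $H\ge0$ on the cells, let

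$$v(H)=\frac1M\sum_c\mathbb E[H\mid c]^2.$$

The function $u\mapsto\mathbb E_q[H\Phi_u]$ has mean zero, and changing $u_c$ changes it by at most $(\lambda/M)\,\mathbb E[H\mid c]$. By (1), for every $\tau>0$,

$$\mathbb E_u\exp\Bigl(\tau M\,\mathbb E_q[H\Phi_u]-\tau^2\lambda^2M\,v(H)/8\Bigr)\le1.$$

By (2), any map $u\mapsto H_u$ into a fixed finite set $\mathcal H$ of such functions thus satisfies

$$\mathbb E_{u,q}[H_u\Phi_u]\le\frac{\ln|\mathcal H|}{\tau M}+\frac{\tau\lambda^2}8\,\mathbb E_uv(H_u).\tag{7}$$

*Sampling the components.* For each container $\mathcal R$, fix $\mathcal R_0$ and $\Lambda'_{\mathcal R}$ by Lemma 5. Let $\mathcal R(u)$ be the container of $\mathcal A(u)$. Independently of $u$, draw $\Xi\subseteq[K]$ by including each index independently with probability $\rho$. Put

$$g_{\mathcal R}(q)=1_{\Lambda'_{\mathcal R}}(q)\prod_{j\in\mathcal R\setminus\mathcal R_0:\ q\in R_j}\frac{1_{j\in\Xi}}\rho,\qquad H_u=g_{\mathcal R(u)}O_u.$$

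Then $\mathbb E_\Xi\,g_{\mathcal R}=1_{\Lambda'_{\mathcal R}}$.

A cell with $g_{\mathcal R}(q)>0$ lies in no rectangle of $\mathcal R$ outside $\mathcal R_0\cup\Xi$, and $\mathcal A(u)\subseteq\mathcal R(u)$. So for fixed $\Xi$, the function $H_u$ is determined by $\mathcal R=\mathcal R(u)$ and $\mathcal A(u)\cap(\mathcal R_0\cup\Xi)$. The set $\mathcal H$ of all $H_u$ therefore satisfies $\ln|\mathcal H|\le2\eta M+|\Xi|$, and

$$\mathbb E_\Xi\ln|\mathcal H|\le3\eta M.$$

Next, fix $\mathcal R$ and a class $c$, and draw $q$ and $q'$ independently from $c$. If both lie in $\Lambda'_{\mathcal R}$, then $\mathbb E_\Xi[g_{\mathcal R}(q)g_{\mathcal R}(q')]=\rho^{-r}$, where $r\le d$ counts the rectangles of $\mathcal R\setminus\mathcal R_0$ that contain both. Otherwise the product is zero. By Lemma 5, both lie in $\Lambda'_{\mathcal R}$ with $r\ge1$ with probability at most $d\theta$. Hence

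$$\mathbb E_\Xi\bigl[\mathbb E[g_{\mathcal R}\mid c]^2\bigr]\le1+\rho^{-d}d\theta=2.$$

As $0\le H_u\le g_{\mathcal R(u)}$, we get $\mathbb E_\Xi\,v(H_u)\le2$ for every $u$.

*Conclusion.* Average (7) over $\Xi$, with $\tau=2\delta/\lambda^2$:

$$\mathbb E_{u,q}\bigl[1_{\Lambda'_{\mathcal R(u)}}O_u\Phi_u\bigr]\le\frac{3\eta}\tau+\frac{\tau\lambda^2}4=\delta.$$

By Lemmas 5 and 6, the cells outside $\Lambda'_{\mathcal R(u)}$ with $O_u=1$ have probability at most $2\delta$. Since $|\Phi_u|\le1$, we obtain $\mathbb E[O_u\Phi_u]\le3\delta$. ∎

### 4.5 Reducing the Size of the Tensor

The last lemma is of a known type (Goldreich et al., 1998; Aaronson et al., 2014). We include a proof because we need the sample size to be polynomial in $K$.

**Lemma 8.** *There is $n_0=\operatorname{poly}(K/\delta)$ such that, for any tensor, replacing one mode by $n\ge n_0$ independent samples from it, weighted uniformly, increases $\operatorname{opt}_K$ by at most $\delta$ in expectation.*

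*Proof.* A decomposition labels every index with a vector in $\{0,1\}^K$. Let $x_1,\dots,x_n$ be the sample, with optimal labels $a_1,\dots,a_n$. Write $x'$ for a pair of indices from the other two modes, and $a'\in\{0,1\}^K$ for the element-wise product of their labels. Whether the decomposition is correct at $(x_i,x')$ depends only on $x_i$, $a_i$, $x'$, and $a'$.

Draw $t=\lceil16K/\delta^2\rceil$ positions from $[n]$ independently. For fixed $x'$, compare the fraction of correct elements at these positions with the fraction at all $n$ positions. By (1) and (2), the largest absolute difference over all $a'$ has expectation at most $\sqrt{K/t}\le\delta/4$. Averaging over $x'$, we find one choice of positions that estimates the agreement within $\delta/4$ for all labelings of the other two modes.

Let $g$ be the labeling of those modes that is best for these $t$ labeled indices, with ties broken by a fixed rule. Together with $a_1,\dots,a_n$, it is within $\delta/2$ of the optimum of the sampled tensor. Let $f_g(x)$ be the agreement on index $x$ under its best label against $g$. The new optimum is at most $\delta/2+\frac1n\sum_if_g(x_i)$, and $\mathbb E_xf_g(x)$ is at most the old optimum.

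There are at most $(n2^K)^t$ choices of positions and their labels. For each choice, $g$ depends only on the sample at those positions, and the other $x_i$ are independent of it. By (1) and (2), the expected maximum over all choices of $\frac1n\sum_if_g(x_i)-\mathbb E_xf_g(x)$ is at most

$$\frac tn+\sqrt{\frac{t\ln(n2^K)}{2n}}.$$

This is at most $\delta/2$ for all $n$ above a polynomial in $K/\delta$. ∎

*Proof of Theorem 1.* Let $n=\lceil\max(n_0,k^{1/\varepsilon})\rceil$. Sample $n$ indices from each mode of $T$, and output the resulting tensor $\mathcal X$ together with $k$. Indices have polynomial length, and each element of $T$ is computable in polynomial time.

Restricting or repeating indices cannot increase the Boolean rank, so Lemmas 1 and 3 give claim 1.

If the formula is unsatisfiable, then with probability at least $0.98$, the graph $\Gamma$ is a no-instance and (4) holds. Lemma 7 and three applications of Lemma 8 then give $\mathbb E\operatorname{opt}_K(\mathcal X)\le1/2+12\delta$. Since $\operatorname{opt}_K(\mathcal X)\ge1/2$, Markov's inequality shows that it exceeds $1/2+\varepsilon$ with probability at most $12\delta/\varepsilon=0.24$. This gives claim 2. ∎

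## 5 Solving the BCPC$_{\max}$ for Any Number of Clusters

In a clustering, each slice uses a single rectangle. As a result, good rectangles can be read off from a few fibers of the data.

### 5.1 Candidate Centroids

Fix $\varepsilon\le1/3$ and let $t=\lceil12/\varepsilon^2\rceil$. We use a standard sampling fact (see Ban et al., 2019; Fomin et al., 2020).

**Lemma 9.** *Every non-empty multiset of binary vectors has $t$ members, repetitions allowed, whose element-wise majority has total Hamming distance to the multiset at most $1+\varepsilon$ times that of the best binary vector.*

*Proof.* Draw the members at random. Consider a coordinate whose minority value has frequency $f\le1/2$. Its optimal cost per vector is $f$, and a wrong choice adds $1-2f$. If $1-2f\le\varepsilon/3$, this is at most $\varepsilon f$. Otherwise, by Chebyshev's inequality, the choice is wrong with probability at most $4f/(t(1-2f)^2)$. The expected addition is then at most $12f/(t\varepsilon)\le\varepsilon f$. ∎

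Let the list $\mathcal L$ contain the two constant matrices and all matrices $\mathbf a\mathbf b^T$ in which $\mathbf a$ is the majority of $t$ columns and $\mathbf b$ is the majority of $t$ rows, taken from any frontal slices. It has at most $(ml)^t(nl)^t+2$ members.

**Lemma 10.** *Some $k$ members of $\mathcal L$ give error at most $(1+\varepsilon)^2$ times the optimum.*

*Proof.* Consider a non-empty optimal cluster with centroid $\mathbf a\mathbf b^T$. For fixed $\mathbf a$, its error is a non-negative constant plus the total distance from $\mathbf b$ to the rows that $\mathbf a$ selects in the slices of the cluster. Replace $\mathbf b$ using Lemma 9, and then replace $\mathbf a$ in the same way. If the fixed vector is zero at either step, the centroid is already in $\mathcal L$. ∎

### 5.2 The Algorithm

For $\mathcal S\subseteq\mathcal L$, let the *gain* of a slice be the amount by which its best relative similarity to a member of $\mathcal S$ exceeds $1/2$, or zero if there is no excess. Let $\operatorname{gain}(\mathcal S)$ be the average over the slices. This function is monotone and submodular, and it takes values in $[0,1/2]$.

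**Algorithm 1.**

1. Build $\mathcal L$. If $k<1/\varepsilon$, try all choices of $k$ centroids from $\mathcal L$ and return the best.
2. Solve $k$-median approximately, with the slices as clients, $\mathcal L$ as facilities, and the Hamming metric.
3. Separately, select $k-2$ members of $\mathcal L$ greedily by gain, and add the two constant matrices.
4. For both solutions, assign every slice to its closest centroid. Return the better one.

In line 2 we use the randomized polynomial-time algorithm of Cohen-Addad et al. (2025, Theorem 1.1). It approximates metric $k$-median within $2+\varepsilon$ with high probability.

*Proof of Theorem 2.* Let $x\le1/2$ be the optimal error divided by $nml$. If $k<1/\varepsilon$, Lemma 10 suffices. Otherwise, line 2 gives relative error at most $(2+\varepsilon)(1+\varepsilon)^2x$, and hence relative similarity at least $1-2x-5\varepsilon$.

By Lemma 10, the best $k$ candidates have gain $g^*\ge1/2-x-2\varepsilon$. After $k-2$ greedy steps the gain is at least $(1-\mathrm e^{-(k-2)/k})g^*$ (Nemhauser et al., 1978), which is at least $(1-1/\mathrm e)g^*-1/k$. The constant matrices give every slice relative similarity at least $1/2$. So line 3 attains at least

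$$\tfrac12+\bigl(1-\tfrac1{\mathrm e}\bigr)\bigl(\tfrac12-x\bigr)-3\varepsilon.$$

Average the two bounds with weights $\frac1{2\mathrm e+1}$ and $\frac{2\mathrm e}{2\mathrm e+1}$. The better solution then has relative similarity at least $\frac{2\mathrm e}{2\mathrm e+1}(1-x)-5\varepsilon$. As $1-x\ge1/2$, rescaling $\varepsilon$ gives both guarantees. ∎

## 6 Related Work

Miettinen (2011) showed that computing the Boolean tensor rank and the least-error Boolean CP decomposition is NP-hard. Already for matrices, the Boolean rank is hard to approximate (Chalermsook et al., 2014), and the error admits no finite ratio; see Miettinen and Neumann (2020) for a survey. These results concern exact reconstruction and do not exclude a small constant fraction of errors. For matrices of constant rank, Ban et al. (2019) and Fomin et al. (2020) gave approximation schemes. For rank-1 tensors, Del Pia and Khajavirad (2022) proved recovery guarantees in a semi-random model.

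Metzler and Miettinen (2015) introduced BCPC$_{\max}$. Their analysis builds on the $0.828$-approximation of Kleinberg et al. (2004) and the approximation scheme of Alon and Sudakov (1999) for hypercube segmentation. In the form used there, both take time exponential in $k$. Theorem 2 avoids this dependence by combining known tools, and its role here is to complete the separation.

Theorem 1 is a statement of the kind that Håstad (2001) proved for satisfiable instances of Max-E3SAT. Reductions from coloring have been used for exact biclique covers (Chalermsook et al., 2014) and for real matrix completion (Hardt et al., 2014). Our sets $P_i$ and $Q_j$ adapt the random covering argument of Alon (1986). Confining the unwanted elements of many rectangles to one small set is inspired by the dense Ruzsa–Szemerédi graphs of Alon et al. (2012). The pruning in Lemma 6 is modeled on the disjointness protocol of Babai et al. (1986). The sampling of components in Lemma 7 follows the lower-bound method of Katz and Trevisan (2000) for locally decodable codes, known in data structures as cell sampling.

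## 7 Conclusions and Future Work

Measuring similarity gives the Boolean CP decomposition a finite approximation ratio, but only the trivial one. Neither noise-free data nor a constant-factor surplus of components changes this. Partitioning any one mode does. General guarantees for overlapping decompositions must therefore assume more about the data than low Boolean rank, or use many more components.

Our proof leaves several questions. It needs a third mode to hold the random choice of classes, and it does not give NP-hardness for matrices. The reduction is randomized, and it allows only a constant-factor surplus of components, although we expect that a polynomial surplus is needed to beat $1/2$. Finally, Algorithm 1 is not meant to be practical, and we do not know the optimal ratio for BCPC$_{\max}$.

## Appendix A: Proof of Lemma 1

We follow Dinur et al. (2009) and Guruswami and Sandeep (2020), and then sample the edges. Bounded-degree results of this kind were derived from 2-to-1 games by Guruswami and Sinop (2011). The notation is local to this appendix.

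A *4-to-1 game* is a bipartite multigraph with a map $\pi_e\colon[4R]\to[R]$ on each edge, all of whose preimages have size four. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to that of $v$. We use two results.

**(a)** (Fei et al., 2026, Theorem 1.6.) For every $\nu>0$ it is NP-hard, with $R$ bounded by a constant, to distinguish satisfiable 4-to-1 games from those in which every labeling satisfies at most a $\nu$ fraction of the edges.

**(b)** (Dinur et al., 2009, by Theorem 3.1 of the arXiv version.) Let $H$ be a symmetric stochastic matrix on a finite set $\Omega$, with all eigenvalues but one in $(-1,1)$. For every $a>0$ there are $\sigma,\tau\in(0,1)$ and $\ell$ such that, for all $R$, every $g\colon\Omega^R\to[0,1]$ with $\mathbb Eg\ge a$ and $\max_b\operatorname{Inf}_b^{\le\ell}(g)<\tau$ satisfies $\langle g,H^{\otimes R}g\rangle\ge\sigma$.

Here $\operatorname{Inf}_b^{\le\ell}(g)$ is the squared Fourier weight on terms that involve at most $\ell$ coordinates, including $b$. It is convex in $g$ and at most 1, and its sum over $b$ is at most $\ell$.

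*The matrix.* Let $\Omega=[12]^4$, and call two tuples *compatible* if they share no color. Give each compatible pair weight $1/|\Omega|$. The row sums are at most 1 and are constant on the orbits under permutations of the colors. Compatibility induces a regular graph of positive degree on each orbit. Spread the missing weight of each row evenly over its neighbors in that graph. The resulting matrix $H$ is symmetric, stochastic, and supported on compatible pairs. Any two tuples have a common compatible tuple, so $H^2$ has positive entries and (b) applies. We use it with $a=\alpha/4$.

*Random pairs.* The vertices are the pairs $(e,x)$, with $e$ an edge of the game and $x\in[12]^{4R}$. Let $N_0$ be their number. Grouping coordinates by the preimages of $\pi_e$ identifies each $x\in\Omega^R$ with a string $x^e\in[12]^{4R}$.

To draw a pair of vertices, let $v$ be the right end of a uniform edge, and let $e_1,e_2$ be independent uniform edges at $v$. Draw $x_1\in\Omega^R$ uniformly, and obtain $x_2$ by one step of $H^{\otimes R}$. For $i=1,2$, output $(e_i',x_i^{e_i})$, where $e_i'$ is an independent uniform edge with the same left end as $e_i$.

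If the game is satisfiable, color $(e,x)$ by the entry of $x$ at the label of the left end of $e$. By compatibility, the two vertices of every possible pair get different colors.

Otherwise, let $I$ contain at least an $\alpha/2$ fraction of the vertices. Let $f_u(x)$ be the fraction of the edges $e$ at $u$ with $(e,x)\in I$, and let $g_v(x)=\mathbb E_{e=(u,v)}f_u(x^e)$. A random pair lies in $I$ with probability $\mathbb E_v\langle g_v,H^{\otimes R}g_v\rangle$. Since $\mathbb E_v\mathbb Eg_v\ge\alpha/2$, we have $\mathbb Eg_v\ge\alpha/4$ with probability at least $\alpha/4$.

Let $L_u=\{j:\operatorname{Inf}_j^{\le4\ell}(f_u)\ge\tau/8\}$, a set of size at most $32\ell/\tau$. If $\operatorname{Inf}_b^{\le\ell}(g_v)\ge\tau$, then convexity gives

$$\tau\le\mathbb E_{e=(u,v)}\sum_{j\in\pi_e^{-1}(b)}\operatorname{Inf}_j^{\le4\ell}(f_u).$$

The sum is at most 4, so it is at least $\tau/2$ for a $\tau/8$ fraction of the edges at $v$. For these edges, $L_u$ meets $\pi_e^{-1}(b)$. Label each such $v$ by $b$, and each $u$ by a random element of $L_u$ if there is one. If such $v$ had probability $\alpha/8$ or more, this would satisfy an expected $\alpha\tau^2/(2048\ell)$ fraction of the edges. We choose $\nu$ below this value. By (b), a random pair then lies in $I$ with probability at least $\zeta=\alpha\sigma/8$.

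*Sampling the edges.* Draw $\lceil6N_0/\zeta\rceil$ pairs as the edges of the graph. A loop can appear only if the game is unsatisfiable, and in that case we output a clique on $\lceil1/\alpha\rceil$ vertices. Otherwise, delete all edges at vertices of degree above $\Delta_0=\lceil28/(\alpha\zeta)\rceil$. There are at most $\alpha N_0/2$ such vertices.

In the satisfiable case the graph is 12-colorable. In the other case, except with probability $2^{N_0}\exp(-6N_0)<0.01$, every set of at least $\alpha N_0/2$ vertices contains a drawn pair. Then no independent set of the final graph has more than $\alpha N_0$ vertices. ∎
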